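# A Short Proof of the Gap between Lift and Project and Degree Five Posiforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quadratic pseudo-Boolean functions that have a posiform of degree at most $k$ define a relaxation $\mathbf Q_k$ of the Boolean Quadric Polytope. The comparison of such relaxations in (Boros and Lari 2014) ends with the theorem that, in $n\ge 6$ variables, one round of lift and project applied to $\mathbf Q_4$ gives a polytope strictly larger than $\mathbf Q_5$. The argument outlined there depends on extremal rays of cones of functions. This note proves the theorem by writing down a point in the difference of the two polytopes, and the point is checked by hand with two identities. We also give short proofs of the other inclusions summarized in that paper. One family of examples shows that, whenever $4\le k<n$, level $k$ of lift and project is strictly tighter than the relaxation defined by functions of $k$ variables.

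## Basic Notations and Definitions

Let $n\ge2$, $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. The variables $x_i$ and their complements $\bar x_i=1-x_i$ form the set $\mathbb L$ of *literals*. We identify a *pseudo-Boolean function* (PBF) $f:\mathbb B^n\to\mathbb R$ with its multilinear polynomial, and call it *quadratic* if its degree is at most 2.

A *term* of degree $k$ is a product of $k$ literals of distinct variables. Equivalently, it is the indicator of a subcube of dimension $n-k$. A *posiform* is a nonnegative combination of terms. Subcubes of dimension one are called *edges*, and the two points of an edge are *neighbors*. Every subcube of positive dimension is a disjoint union of edges.

For a quadratic $f$, replacing each product $x_ix_j$ by a variable $y_{ij}$ gives an affine function $L_f(x,y)$ on $\mathbb R^N$, where $N=n+\binom n2$. The *Boolean Quadric Polytope* $\mathbf{BQ}$ (Padberg 1989) is the convex hull of the points with $x\in\mathbb B^n$ and $y_{ij}=x_ix_j$. Thus $L_f\ge0$ is valid for $\mathbf{BQ}$ exactly when $f$ is nonnegative. The *standard linearization* $\mathbf{SL}$ is defined by the inequalities $L_t\ge0$ for the terms $t$ of degree 2.

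Four hierarchies between $\mathbf{SL}$ and $\mathbf{BQ}$ are compared in (Boros and Lari 2014). Our main aim is their Theorem 12, which is Theorem 6 below. Their proof, the only one we know of, is given in outline. It starts from a function of six variables with a posiform of 22 terms. It then appeals to a long argument, not printed, that uses the extremality of two functions of five variables. We keep their six-variable function and replace the rest of the argument. No statement about extremal rays is used or reproved here, and the only outside result we need is Farkas' lemma.

## Cones and Polyhedral Hierarchies

We recall the hierarchies in the notation of (Boros and Lari 2014). Throughout, $2\le k\le n$.

### Functions in k variables

The cone $\mathcal F_k$ is generated by the nonnegative quadratic PBFs that depend on at most $k$ variables. Its relaxation, due to (Boros, Crama, and Hammer 1990), is

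$$\mathbf P_k=\{(x,y)\in\mathbb R^N\mid L_g(x,y)\ge0\text{ for all }g\in\mathcal F_k\}.$$

### Degree k posiforms

The cone $\mathcal G_k$ consists of the quadratic PBFs that have a posiform with all terms of degree at most $k$. Its relaxation is

$$\mathbf Q_k=\{(x,y)\in\mathbb R^N\mid L_g(x,y)\ge0\text{ for all }g\in\mathcal G_k\}.$$

The cone $\mathcal G_k$ is polyhedral and contains the constant 1. By Farkas' lemma, its members therefore give all the valid inequalities of $\mathbf Q_k$.

The table of values of a nonnegative function of $k$ variables is a posiform of degree $k$, so $\mathcal F_k\subseteq\mathcal G_k$. For $k=2$ both cones are generated by the terms of degree 2, and hence $\mathbf P_2=\mathbf Q_2=\mathbf{SL}$.

### Lift and project

The next two operators are versions of the one in (Lovász and Schrijver 1991); see (Laurent 2001) for a related study of the cut polytope. Let $F$ be a polytope with $\mathbf{BQ}\subseteq F\subseteq\mathbf{SL}$. Multiply every valid inequality of $F$ by every literal, and linearize by the rules

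$$x_i^2\mapsto x_i,\qquad x_ix_j\mapsto y_{ij},\qquad x_iy_{ij}\mapsto y_{ij},\qquad x_iy_{jl}\mapsto Z_{i(jl)}$$

for distinct $i,j,l$, with pairs of indices unordered. Using only a defining system of $F$ gives the same solution set. The projection of this set onto the $(x,y)$ space is $\mathcal L(F)$.

If $Z_{i(jl)}$, $Z_{j(il)}$ and $Z_{l(ij)}$ are merged into a single variable $z_{ijl}$, the projection is denoted by $\bar{\mathcal L}(F)$. Both operators preserve inclusions, and $\bar{\mathcal L}(F)\subseteq\mathcal L(F)$. Iterating them gives

$$\mathbf R_2=\bar{\mathbf R}_2=\mathbf{SL},\qquad \mathbf R_{k+1}=\mathcal L(\mathbf R_k),\qquad \bar{\mathbf R}_{k+1}=\bar{\mathcal L}(\bar{\mathbf R}_k).$$

As is customary for the hierarchy of (Sherali and Adams 1990), we regard $(x,y,z)$ as the list of values of a linear functional $\Lambda$ on the monomials, with $\Lambda(1)=1$; see, e.g., (Chan et al. 2013). The linearization of $uL_g$ is then $\Lambda(ug)$. So a point $(x,y)$ belongs to $\bar{\mathcal L}(\mathbf Q_k)$ exactly when $g\mapsto L_g(x,y)$ extends to a linear functional $\Lambda$ on the PBFs of degree at most 3 such that

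$$\Lambda(ug)\ge0\qquad\text{for all }u\in\mathbb L,\ g\in\mathcal G_k.\tag{1}$$

## Relations among the hierarchies

We start with the general inclusions and then treat the individual levels. The proof of the main result, Theorem 6, uses only (1) and the following lemma, whose argument is the one indicated in (Boros and Lari 2014).

**Lemma 1** *For $2\le k<n$ we have $\mathbf Q_{k+1}\subseteq\bar{\mathcal L}(\mathbf Q_k)$.*

*Proof.* By Farkas' lemma, the projection is defined by those nonnegative combinations of the lifted inequalities in which $z$ cancels. Such a combination reads $L_f\ge0$ for a quadratic $f=\sum_{u\in\mathbb L}ug_u$ with all $g_u\in\mathcal G_k$. A literal times a term of degree at most $k$ is either zero or a term of degree at most $k+1$. Hence $f\in\mathcal G_{k+1}$. □

The next lemma is a standard principle of lift and project (Lovász and Schrijver 1991).

**Lemma 2** *Let $f$ be quadratic, and let $f_0,f_1$ be its restrictions to $x_i=0$ and $x_i=1$. If $L_{f_0}\ge0$ and $L_{f_1}\ge0$ are valid for $F$, then $L_f\ge0$ is valid for $\mathcal L(F)$.*

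*Proof.* We have $\bar x_iL_{f_0}+x_iL_{f_1}=L_{f_0}+x_iL_{f_1-f_0}$. Since $f_1-f_0$ has degree at most 1, this expression linearizes to $L_f$. □

**Theorem 3** *For $3\le k\le n$,*

$$\mathbf P_k\supseteq\mathbf R_k\supseteq\bar{\mathbf R}_k\supseteq\bar{\mathcal L}(\mathbf Q_{k-1})\supseteq\mathbf Q_k.$$

*Proof.* Fixing one of the variables of a generator of $\mathcal F_k$ gives a member of $\mathcal F_{k-1}$. Hence $\mathbf P_k\supseteq\mathcal L(\mathbf P_{k-1})$ by Lemma 2. The four hierarchies agree at level 2, so the chain follows by induction from this inclusion, Lemma 1 and the monotonicity of the operators. □

The first inclusion is strict from level 4 up to level $n-1$.

**Theorem 4** *If $4\le k<n$, there is a function $h\in(\mathcal G_4\cap\mathcal F_{k+1})\setminus\mathcal F_k$ such that $L_h\ge0$ is valid for $\mathbf R_4$ but not for $\mathbf P_k$. In particular, $\mathbf Q_k\subseteq\mathbf R_k\subsetneq\mathbf P_k$.*

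*Proof.* Name $k+1$ of the variables $a,b,c_1,\dots,c_{k-1}$. Put $c_0=1$, $c_k=0$ and $d_j=c_j-c_{j+1}$ for $0\le j<k$, so that $\sum_jd_j=1$. Define

$$s=\sum_{j=0}^{k-1}\bar c_jc_{j+1},\qquad h=ab+(1-a-b)\sum_{j\text{ odd}}d_j+s.$$

The restrictions of $h$ to $a=0$ and $a=1$ are

$$h_0=\bar b\sum_{j\text{ odd}}d_j+s,\qquad h_1=b\sum_{j\text{ even}}d_j+s.$$

Both lie in $\mathcal F_3$, because $ud_j+\bar c_jc_{j+1}\ge0$ for $u\in\{b,\bar b\}$. Therefore $h=\bar ah_0+ah_1\in\mathcal G_4\cap\mathcal F_{k+1}$. By Lemma 2, $L_h\ge0$ is valid for $\mathcal L(\mathbf P_3)\supseteq\mathbf R_4$.

Now choose $V$ uniformly from $\{0,\dots,k-1\}$. Let $c_j=1$ exactly when $V\ge j$, let $a=b=V\bmod 2$, and set all other variables to 0. Then $d_j$ is the indicator of $V=j$, and $h=0$ for every value of $V$. Take the vector of expectations of the variables and their pairwise products, and lower the coordinate of $ab$ by $1/k$. The resulting point $p$ has $L_h(p)=-1/k$.

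It remains to show that $p\in\mathbf P_k$. A generator $g$ of $\mathcal F_k$ omits one of the $k+1$ named variables. If it omits $a$ or $b$, then $L_g(p)$ is the expectation of $g$. If it omits $c_j$, exchange the values of $b$ on the events $V=j-1$ and $V=j$. Every $c_i$ with $i\ne j$ has the same value on these two events. So the exchange lowers the expectation of $ab$ by $1/k$ and preserves that of every other monomial of $g$. Thus $L_g(p)$ is again an expectation of $g$, and in both cases it is nonnegative. □

For $k=4$, up to complementing variables, $L_h\ge0$ is the inequality in the last example of (Boros and Lari 2014), where a violating point was found by computer. For odd $k$ it is a form of the bicycle odd wheel inequality of (Barahona and Mahjoub 1986). With $k=5$, the function $h$ proves both existence claims in Theorem 4 of (Boros and Lari 2014).

We turn to the levels at which Lemma 1 holds with equality. The identity $\mathbf P_3=\mathbf Q_3$ comes from (Boros, Crama, and Hammer 1992), and the others from (Boros and Lari 2014). The pairing of terms below corresponds to Lemma 7 of the latter paper. Choosing a top moment between its lower and upper bounds is a classical device; compare (Fine 1982).

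**Theorem 5** *If $n\ge3$, then $\mathbf P_3=\mathcal L(\mathbf Q_2)=\bar{\mathcal L}(\mathbf Q_2)=\mathbf Q_3$. If $n\ge4$, then $\bar{\mathcal L}(\mathbf Q_3)=\mathbf Q_4$.*

*Proof.* By Theorem 3 it suffices to prove $\mathbf P_3\subseteq\mathbf Q_3$ and $\bar{\mathcal L}(\mathbf Q_3)\subseteq\mathbf Q_4$. Put $k=3$ in the first case and $k=4$ in the second. A point of the left-hand side gives a functional $\Lambda$ on the PBFs of degree less than $k$. For $k=3$ it is $g\mapsto L_g(x,y)$, and for $k=4$ it is the extension in (1).

Let $m$ be a monomial of degree $k$. Call a term on the same $k$ variables even or odd according to its number of complemented literals. If $p$ is even and $q$ is odd, then $m-p$ and $m+q$ have degree less than $k$, and

$$\Lambda(m+q)-\Lambda(m-p)=\Lambda(p+q)\ge0.$$

For $k=3$ the inequality holds because $p+q\in\mathcal F_3$. For $k=4$ the terms $p$ and $q$ differ in one or three literals, so they share a literal $u$. Then $p+q=u(p'+q')$ with $p'+q'\in\mathcal G_3$, and (1) applies.

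Extend $\Lambda$ linearly by setting $\Lambda(m)=\max_{p\text{ even}}\Lambda(m-p)$ for each $m$. This gives $\Lambda(p)\ge0$ for even $p$ and, by the displayed inequality, $\Lambda(q)\ge0$ for odd $q$. Terms of lower degree are sums of terms of degree $k$. Hence $\Lambda$ is nonnegative on $\mathcal G_k$, and the point lies in $\mathbf Q_k$. □

Equality fails at the next level.

**Theorem 6** *(Boros and Lari 2014, Theorem 12) If $n\ge6$, then $\bar{\mathcal L}(\mathbf Q_4)\supsetneq\mathbf Q_5$.*

*Proof.* The inclusion is Lemma 1. We give an inequality valid for $\mathbf Q_5$ and a point of $\bar{\mathcal L}(\mathbf Q_4)$ that violates it. Below, $i,j,l$ denote distinct indices in $[5]$. We name a binary vector by listing its nonzero coordinates, so that $g(16)$ is the value of $g$ where $x_1=x_6=1$ and all other variables are 0.

**The inequality.** Let $w=x_1+\dots+x_5+2x_6$, and take the function of Boros and Lari,

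$$f=\frac{(w-3)(w-4)}2=6-3\sum_ix_i-5x_6+\sum_{i<j}x_ix_j+2\sum_ix_ix_6.$$

The points of $\mathbb B^6$ with $w\le2$ are $\emptyset$, $i$, $ij$ and $6$, and there $f$ equals $6$, $3$, $1$ and $1$, respectively. Give coefficient 1 to each of the six edges at $\emptyset$, and coefficient $1/2$ to each edge joining a point $i$ to a point $ij$. This combination of edge indicators equals $f$ where $w\le2$ and is zero elsewhere.

Complementing all six variables sends $w$ to $7-w$ and preserves $f$, so the complemented edges do the same for $w\ge5$. For $w=3,4$ we have $f=0$. Since edges of $\mathbb B^6$ are terms of degree 5, we get $f\in\mathcal G_5$.

**The point.** Define a linear functional $\Lambda$ on the PBFs of degree at most 3 by

$$\begin{array}{c|ccccccc}
m&1&x_i&x_6&x_ix_j&x_ix_6&x_ix_jx_l&x_ix_jx_6\\ \hline
\Lambda(m)&28&14&14&6&5&2&1
\end{array}$$

and by $\Lambda(m)=0$ for every monomial containing one of $x_7,\dots,x_n$. Then

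$$\Lambda(f)=168-210-70+60+50=-2.$$

So the point $(x,y)$ determined by $\Lambda/28$ is not in $\mathbf Q_5$.

**Membership.** By (1), it remains to show that $\Lambda(ug)\ge0$ for all $u\in\mathbb L$ and $g\in\mathcal G_4$.

Both $\mathcal G_4$ and $\Lambda$ are invariant under permuting $x_1,\dots,x_5$ and under complementing $x_1,\dots,x_6$ simultaneously. For $\Lambda$, the second invariance follows from $28=2\cdot14$ in degrees one and two, and from $28-42+18-2=2$ and $28-42+16-1=1$ in degree three. For $r>6$ we have $\Lambda(x_rg)=0$ and $\Lambda(\bar x_rg)=\Lambda(x_1g)+\Lambda(\bar x_1g)$. Hence only $u=x_6$ and $u=x_1$ need to be considered.

For every quadratic $g$ we have

$$\Lambda(x_6g)=-g(6)+\sum_ig(i6)+\sum_{i<j}g(ij6),\tag{2}$$

$$\Lambda(x_1g)=-\sum_{i>1}g(1i)+g(1)+g(16)+\sum_{i>1}g(1i6)+2\sum_{1<i<j}g(1ij).\tag{3}$$

Indeed, both sides of the identity for $x_r$ depend only on the restriction of $g$ to the five-dimensional cube

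$$C_r=\{x\in\mathbb B^n\mid x_r=1,\ x_7=\dots=x_n=0\}.$$

So it is enough to check the monomials in the five free variables. For $g=1,\ x_i,\ x_ix_j$, identity (2) reads

$$14=-1+5+10,\qquad5=1+4,\qquad1=1.$$

For $g=1,\ x_i,\ x_6,\ x_ix_j,\ x_ix_6$ with $i,j>1$, identity (3) reads

$$14=-4+1+1+4+12,\qquad6=-1+1+6,\qquad5=1+4,\qquad2=2,\qquad1=1.$$

Each right-hand side is a weighted sum over $C_r$, and so it makes sense for a PBF of any degree. Every negative weight equals $-1$, and all neighbors in $C_r$ of a point of weight $-1$ have weight at least 1. In (2) the neighbors of $6$ are the points $i6$. In (3) the neighbors of $1i$ are $1$, $1i6$ and the points $1ij$. Thus every edge of $C_r$ has nonnegative total weight.

A term of degree at most 4 omits one of the five free variables of $C_r$. Its support in $C_r$ is therefore a disjoint union of edges, possibly empty. So the right-hand sides of (2) and (3) are nonnegative on all such terms, and hence on $\mathcal G_4$. □

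The bound $n\ge6$ cannot be lowered. For $n=5$, Theorem 3 gives $\bar{\mathcal L}(\mathbf Q_4)\subseteq\mathbf P_5=\mathbf{BQ}\subseteq\mathbf Q_5$.

Together with the chain of Theorem 3, we have obtained all the relations in the closing summary of (Boros and Lari 2014):

$$\begin{array}{ll}
\mathbf P_2=\mathbf Q_2&(n\ge2),\\
\mathbf P_3=\mathcal L(\mathbf Q_2)=\bar{\mathcal L}(\mathbf Q_2)=\mathbf Q_3&(n\ge3),\\
\mathbf P_4\supsetneq\mathcal L(\mathbf Q_3)\supseteq\bar{\mathcal L}(\mathbf Q_3)=\mathbf Q_4&(n\ge5),\\
\mathbf P_5\supsetneq\mathbf R_5\supseteq\bar{\mathbf R}_5\supseteq\bar{\mathcal L}(\mathbf Q_4)\supsetneq\mathbf Q_5&(n\ge6).
\end{array}$$
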